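# Slow adaptation and depinning in an attractor network with extensively many spatial maps: The $N^{-1/2}$ threshold for mental exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ noisy binary place cells stores $\alpha N$ random spatial maps by the Hebb rule. We assume that the load $\alpha>0$ is small, that the coupling kernel has zero mean and finitely many Fourier modes, all positive, and that a single map supports a stable clump of activity with one peak. We prove that the input needed to unpin the clump is $N^{-1/2+o(1)}$ per neuron. A clump started from equilibrium within a map stays at one place for a time $\exp(N^{1/2-\delta})$ under every input of amplitude at most $N^{-1/2-\delta}$, including arbitrary feedback. Neural adaptation with gain $N^{-1/2+\delta}\le g\le N^{-\delta}$ and a subexponential time constant $\tau\ge N^{1+\delta}/g$ makes the clump cover the map uniformly in time $\tau$. In both cases no transition to another map occurs for an exponentially long time. The assumptions are verified for cosine kernels in one and two dimensions.

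## I. Introduction

Hippocampal place cells fire when an animal occupies particular locations [1], and the same cells are reassigned to unrelated locations in each new environment. Attractor networks account for this by adding the contributions of many spatial maps in one coupling matrix [2,3]. A retrieved map carries a clump of activity, whose position represents a place. For recall or planning, the clump has to travel through the map by itself.

Disorder in the couplings opposes this motion [4]. Monasson and Rosay [5] quantified the obstacle. They found that the clump diffuses across a single perfect map in a time of order $N$, whereas at extensive load their replica calculation gives barriers of order $\sqrt N$. Following Hopfield's proposal that neural fatigue drives mental exploration [6], they simulated adaptation. It helped the clump to move, but it also provoked transitions to other maps. Their work leaves three questions. How much adaptation does exploration require? Can it be obtained without losing the map? Does the possibility of going around barriers in two dimensions change the answer?

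Adaptation-driven motion has also been simulated in other disordered networks [7,8] and analyzed in translation-invariant neural fields [9]. Other work reduces pinning by retuning the synapses [10–12]. The equilibrium theory of positive kernels has recently been developed at the replica-symmetric level [13]. The closest rigorous results known to us concern self-repelling diffusions and metadynamics [14,15]. Their uniformity theorems assume that the position has an autonomous dynamics and that the repulsion kernel is prescribed. Neither assumption is available at extensive load. Each neuron feels a crosstalk field of order one, and the $N$ adaptation variables become correlated with the disorder.

Here we answer the three questions for the microscopic dynamics, at small extensive load, in a version of the model of [5] with a smooth positive kernel. Slow adaptation produces uniform exploration at any polynomially small gain above $N^{-1/2}$. No input of any kind improves on this exponent, and the exponent does not depend on the dimension.

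Section II defines the model and Section III states the results. Section IV describes the free-energy landscape, and Section V the states close to local equilibrium. Exploration is proved in Section VI and pinning in Section VII. The static estimates and the absence of transitions are proved in the Appendices.

## II. The model and its clump state

Space is the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. Cell $i$ has a place field centered at $x_i^\ell$ in map $\ell=0,\dots,L$, where $L=\lfloor\alpha N\rfloor$. All centers are independent and uniform. In units of the temperature, the couplings are

$$J_{ij}=\frac1N\sum_{\ell=0}^L J(x_i^\ell-x_j^\ell),\qquad J(x)=2\sum_{p\in\mathcal P}\lambda_p\cos 2\pi p\cdot x .\tag{1}$$

Here $\mathcal P\subset\mathbb Z^d\setminus\{0\}$ is finite and contains no opposite pair, and $\lambda_p>0$. For $\sigma\in\{0,1\}^N$ and $b\in\mathbb R^N$, the energy and the unnormalized Gibbs weight are

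$$E_b(\sigma)=-\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j+\sum_i(\theta+b_i)\sigma_i,\qquad \pi_b=e^{-E_b}.\tag{2}$$

The diagonal terms only shift the threshold $\theta$ by a constant.

Each neuron is resampled at rate one from $\pi_{b(t)}$, given the others. An *input* is any nonanticipating process $b(t)$. It may depend on the maps, on the past activity and on extra randomness. *Adaptation* is the input

$$b=g\,a,\qquad \tau\,\dot a_i=\sigma_i-a_i,\qquad a(0)=0 .\tag{3}$$

This is the mechanism simulated in [5]. That paper uses permuted grids, a step kernel and a fixed total activity. We use independent centers and single-neuron updates, and inhibition enters through the zero mean of $J$.

Let $e(x)\in\mathbb R^k$, with $k=2|\mathcal P|$, have components $\sqrt{2\lambda_p}\,(\cos2\pi p\cdot x,\ \sin 2\pi p\cdot x)$. Then $J(x-y)=e(x)\cdot e(y)$, and $e(x+y)=R_ye(x)$ with $R_y$ orthogonal. Put $\psi(u)=\log(1+e^u)$ and $s=\psi'$. The free energy of a single map is

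$$F(\phi)=\tfrac12|\phi|^2-\int\psi\big(e(x)\cdot\phi-\theta\big)\,dx .\tag{4}$$

**Assumption (A).** $F$ has a critical point $\phi^*$ such that:

- the field $u^*(x)=e(x)\cdot\phi^*$ attains its maximum at a single point, with nondegenerate Hessian;
- $\nabla^2F(\phi^*)$ is positive definite in the directions normal to the orbit $\mathcal M=\{R_y\phi^*:y\in\mathbb T\}$.

*Example.* Let $d=1$ or $2$, $c_\mu=\cos2\pi x_\mu$, $J=\beta j\sum_\mu c_\mu$ and $\theta=\beta(d-1)$. Consider fields $\beta\sum_\mu A_\mu c_\mu$. As $\beta\to\infty$, $F/\beta$ converges in $C^2$ near $A=(1,\dots,1)$ to $|A|^2/2j-\int(\sum A_\mu c_\mu-d+1)_+$.

Write $[f]=\int f\,\delta(\sum c_\mu-d+1)\,dx$. Integration by parts shows that this point is critical when $1/j=[1-c_1^2]$. For $d=1$ the Hessian is $[1]>0$. For $d=2$, put $c_{1,2}=\frac12\pm t$ with $|t|\le\frac12$. The eigenvalues are then $[\frac14-t^2]$ and $3[\frac14-t^2]$, both positive. By the implicit function theorem, (A) holds for large $\beta$.

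The order parameters are $M^\ell(\sigma)=N^{-1}\sum_i\sigma_ie(x_i^\ell)$, collected in $M=(M^0,\dots,M^L)$. With $r=\alpha^{1/4}$, we use two sets of states that retrieve map 0:

$$\mathcal S_0=\{\sigma:\operatorname{dist}(M,\mathcal M\times\{0\})\le\alpha^{1/3}\},\qquad \mathcal S=\{\sigma:\operatorname{dist}(M,\mathcal M\times\{0\})\le r/4\}.$$

Let $\mathcal N$ be the $r$-neighborhood of $\mathcal M$. For $\phi\in\mathcal N$, let $R_{Y(\phi)}\phi^*$ be the nearest point of $\mathcal M$. The *position of the clump* is $Y=Y(M^0(\sigma))$, defined arbitrarily outside $\mathcal S$. Its value at time $t$ is $Y_t$.

## III. Overview of results

**Theorem.** *Assume (A). For every sufficiently small $\alpha>0$ there is $\kappa>0$ such that, for every $0<\delta<1/4$, the following hold with probability tending to one over the maps.*

1. ***No transitions.*** *From any state in $\mathcal S_0$, and under any input with $|b|_\infty\le\alpha$, the network stays in $\mathcal S$ up to time $e^{\kappa N}$ with probability at least $1-e^{-\kappa N}$.*

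2. ***Pinning.*** *There is a point $y^*$, depending only on the maps, with the following property. Draw $\sigma(0)$ from $\pi_0$ conditioned on $\mathcal S_0$, and apply any input with $|b|_\infty\le N^{-1/2-\delta}$. Then, with probability $1-o(1)$, $Y_t$ stays within $o(1)$ of $y^*$ for all $t\le\exp(N^{1/2-\delta})$.*

3. ***Exploration.*** *Apply adaptation with*
$$N^{-1/2+\delta}\le g\le N^{-\delta},\qquad N^{1+\delta}/g\le\tau\le e^{\kappa N}.\tag{5}$$
*From any state in $\mathcal S_0$, and for every continuous function $f$ on $\mathbb T$,*
$$\sup_{t\le e^{\kappa N}}\ \mathbb E\,\Big|\frac1\tau\int_t^{t+\tau}f(Y_{t'})\,dt'-\int_{\mathbb T}f\,\Big|=o(1).\tag{6}$$

Part 2 covers adaptation with $g\le N^{-1/2-\delta}$ and any $\tau$. In part 3, the choice $g=N^{-\delta}$ gives exploration in time $N^{1+2\delta}$. Up to an arbitrarily small power, this is the diffusion time of a network without disorder.

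The mechanism behind part 3 is as follows. Slow adaptation produces little entropy, so the clump is nearly always close to a local minimum of its current landscape. We use only that the Laplacian of the landscape is nonnegative there. This forces the gradient of the accumulated fatigue to stay small, and it requires no thermal crossing of barriers. Most of the work goes into controlling that Laplacian at extensive load, uniformly over adaptation patterns.

*Conventions.* The constants $C,c>0$ depend only on $J$ and $\theta$, while $\kappa>0$ may also depend on $\alpha$. The symbol $\omega$ denotes quantities independent of $N$ that tend to zero with $\alpha$. All of these may change from line to line. An event is *negligible* if its probability is at most $e^{-\kappa N}$. An overbar denotes the average over the maps, and $|\cdot|$ is the Euclidean norm. We fix $\eta=\delta/20$ and $n=\lceil 2d/\eta\rceil$, and take $N$ large. The standard concentration and functional inequalities used below can be found in [16].

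## IV. Free-energy landscape of the clump

Put $e_i=e(x_i^0)$ and $h_i(\phi)=e_i\cdot\phi-\theta$, and let

$$\zeta_i=N^{-1/2}\big(e(x_i^1),\dots,e(x_i^L)\big),\qquad X_i=(e_i,\sqrt N\zeta_i).$$

Thus $M=N^{-1}\sum_i\sigma_iX_i$, and the interaction energy is $-N|M|^2/2$.

A cutoff excludes retrieval of the other maps. Let $\vartheta$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $z\in\mathbb R^{kL}$ set

$$P(z)=z\,\vartheta\Big(\frac{2\log(|z|/(r\sqrt N))}{\log(1/r)}\Big).$$

Then $P(z)=z$ for $|z|\le r\sqrt N$. Everywhere, $|P|^2\le rN$, $\|P'\|\le1$ and $\|P''(z)\|\le\omega/|z|$. With $\gamma$ the standard Gaussian measure, define

$$H_b(\phi,z)=\sum_i\psi\big(h_i(\phi)-b_i+\zeta_i\cdot P(z)\big),\qquad \Phi_b(\phi)=\frac{|\phi|^2}2-\frac1N\log\int e^{H_b}\,d\gamma .\tag{7}$$

Brackets $\langle\cdot\rangle$ denote the probability proportional to $e^{H_b}\gamma$. The mean activities are $m_i^b(\phi)=\langle s(h_i-b_i+\zeta_i\cdot P(z))\rangle$, and $m=m^0$. We write $D$ for any of the $d$ generators of translations, $Df(\phi)=\partial_{y_\mu}f(R_y\phi)|_{y=0}$.

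**Proposition 1.** *With probability tending to one, the following hold for all $\phi,\phi'\in\mathcal N$ and all $b$ with $|b|_\infty\le\alpha$.*

*(i) $\|\sum_iX_iX_i^T\|\le CN$, $\ \sup_z\|\nabla_z^2H_b\|\le1-c$, and $\langle|z|^2\rangle\le C\alpha N$.*

*(ii) $\Phi_0$ and all the $m_i$ have $C^n(\mathcal N)$ norm at most $N^\eta$.*

*(iii) $\|\Phi_0-\overline{\Phi_0}\|_{C^2(\mathcal N)}\le N^{-1/2+\eta}$, and $m(\phi)\cdot m(\phi')/N$ is within $N^{-1/5}$ of its average.*

*(iv) $\overline{\Phi_0}$ is invariant under the $R_y$. There is a deterministic $\phi_N=\phi^*+O(\sqrt\alpha)$ such that, with $\varrho=|\phi-R_{Y(\phi)}\phi_N|$,*
$$|\nabla\overline{\Phi_0}(\phi)|\ge c\varrho,\qquad c\varrho^2\le\overline{\Phi_0}(\phi)-\overline{\Phi_0}(\phi_N)\le C\varrho^2 .$$

*(v) $|m^b-m|\le C\sqrt N|b|_\infty$, $\ |\nabla\Phi_b-\nabla\Phi_0|\le C|b|_\infty$, and*
$$D^2\Phi_b\le D^2\Phi_0+\frac1N\,b\cdot D^2m+N^\eta|b|_\infty^2+e^{-\kappa N}.\tag{8}$$

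Since (8) holds for all $b$ at once, it applies to inputs correlated with the maps. Sections V–VII take place on the event of Proposition 1 and of Lemma 5 in Appendix A.

Along the orbit of $\phi_N$, write

$$m(y)=m(R_y\phi_N),\qquad V(y)=\Phi_0(R_y\phi_N),\qquad K(y-y')=\overline{m_1(y)\,m_1(y')}.$$

The function $NV$ is the pinning potential. The kernel $K$ measures how fatigue acquired at one position is felt at another. Its Fourier coefficients are $\hat K(p)=\overline{|\hat m_1(p)|^2}\ge0$.

**Proposition 2.** *$\|K\|_{C^n}\le N^\eta$, and $\liminf_N\hat K(p)>0$ for every $p\in\mathbb Z^d$.*

**Proposition 3.** *The diameter of $\{y:V(y)\le\min V+N^{-1/2-\eta}\}$ tends to zero in probability.*

Proposition 2 uses $\alpha>0$. Without crosstalk, the profile in the one-dimensional example has no even harmonics besides its mean.

## V. Quasi-particle description near equilibrium

The Dirichlet form of the dynamics is $\mathcal D_b(f)=\sum_i\sum_\sigma\pi_b(\sigma)\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the conditional variance given the other neurons. For a probability $\nu$, put $\mathcal D_b[\nu]=\mathcal D_b(\sqrt{\nu/\pi_b})$. The next lemma combines a Gaussian decomposition, as in [17], with the integration by parts behind Mermin's inequality [18].

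**Lemma 4.** *Let $|b|_\infty\le\alpha$ and $N^{-1}\le\varepsilon\le1$, and let $\nu$ be a probability on $\mathcal S$ with $\mathcal D_b[\nu]\le\varepsilon$. Draw $\sigma$ from $\nu$. Let $\xi=(\sqrt N\phi,z)$ be $\sqrt NM(\sigma)$ plus an independent standard Gaussian vector. Then, for every $v\in[0,1]^N$,*

$$\mathbb E|\phi-R_Y\phi_N|^2\le C\big(|b|_\infty^2+N^{-1+2\eta}\big),\tag{9}$$
$$N\,\mathbb E(D\Phi_b(\phi))^2\le C\varepsilon+2\,\mathbb E D^2\Phi_b(\phi),\tag{10}$$
$$\mathbb E\,|v\cdot(\sigma-m^b(\phi))|\le CN\sqrt\varepsilon,\tag{11}$$
$$\sum_\sigma\nu\log(\nu/\pi_b)\le N\,\mathbb E\Phi_b(\phi)+C\sqrt N\varepsilon .\tag{12}$$

*Proof.* Outside a negligible event, $\phi\in\mathcal N$ and $|z|<r\sqrt N$. All scores, log-densities and derivatives below have moments bounded by powers of $N$. That event therefore contributes exponentially small errors, which we absorb in $\varepsilon$.

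Add the same Gaussian noise to $\pi_b$, and denote conditional averages under this reference measure by $\mathsf E$. Given $\xi$, the neurons are independent with means $s_i=s(h_i-b_i+\zeta_i\cdot z)$. Put $f=\sqrt{\nu/\pi_b}$. The density of $\xi$ relative to the reference is $G=\mathsf E[f^2|\xi]$, and

$$\nabla G=N^{-1/2}\sum_iX_i\operatorname{Cov}(f^2,\sigma_i\,|\,\xi).$$

Let $f_1,f_0$ be the values of $f$ at $\sigma_i=1,0$. The covariance equals $s_i(1-s_i)\mathsf E[f_1^2-f_0^2|\xi]$, and $s_i(1-s_i)(f_1+f_0)^2\le s_if_1^2+(1-s_i)f_0^2$. By Cauchy–Schwarz,

$$\operatorname{Cov}(f^2,\sigma_i\,|\,\xi)^2\le G\ \mathsf E\big[\operatorname{Var}(f\,|\,\sigma_{j\ne i},\xi)\,\big|\,\xi\big].$$

Further conditioning lowers a mean variance, so the last factors, summed over $i$ and integrated, give at most $\varepsilon$. Proposition 1(i) yields

$$\mathbb E|\nabla\log G|^2\le C\varepsilon .\tag{13}$$

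Where $P(z)=z$, the reference measure of $(\phi,z)$ equals $(N/2\pi)^{k/2}e^{-N\Phi_b(\phi)}d\phi$ times the law $\langle\cdot\rangle$ of $z$. We may thus use the latter measure as the reference in (13).

Let $\rho$ be the density of $\phi$. Conditional Jensen's inequality gives $\mathbb E|\nabla\log\rho+N\nabla\Phi_b|^2\le CN\varepsilon$. Expand the square, drop $|\nabla\log\rho|^2$ and integrate the cross term by parts:

$$N\,\mathbb E|\nabla\Phi_b|^2\le C\varepsilon+2\,\mathbb E\Delta\Phi_b\le C .$$

The last step uses the concavity of $\Phi_b-|\phi|^2/2$. Parts (iii)–(v) of Proposition 1 and $\mathbb E|\phi-M^0|^2=k/N$ now give (9). The same computation with the divergence-free field $D$ in place of $\nabla$ gives (10).

By Proposition 1(i), $\langle\cdot\rangle$ is uniformly log-concave. Its logarithmic Sobolev inequality and (13) bound the mean relative entropy of $z$ given $\phi$ by $C\varepsilon$. The Efron–Stein inequality bounds the integral of $\operatorname{Var}(f|\xi)$ by $\varepsilon$, which controls the squared Hellinger distance of the law of $\sigma$ given $\xi$ from the product law. So, given $\phi$, the law of $(\sigma,z)$ is on average within $C\sqrt\varepsilon$ of equilibrium in total variation. In equilibrium, $v\cdot\sigma$ has variance at most $CN$ by the Poincaré inequality. This proves (11).

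For (12), split the entropy into the contributions of $\phi$, of $z$ given $\phi$, and of $\sigma$ given $\xi$. The first is at most $N\mathbb E\Phi_b$, because $\rho\le(N/2\pi)^{k/2}$. The second is at most $C\varepsilon$. The third is at most $C\sqrt N\varepsilon$, because a Bernoulli variable in a field $u$ has logarithmic Sobolev constant at most $C(1+|u|)$, and here $|u|\le C\sqrt N$. ∎

## VI. Motion under adaptation

We prove part 3 of the Theorem. After decreasing $\kappa$, part 1 applies at all times considered.

### A. Entropy production

The first step follows the entropy method of [19]. Fix a window $[t_0,t_0+\tau]$. At time $t_0$, add to the $a_i$ independent variables with a fixed smooth density rescaled to $[0,(N^2\tau)^{-1}]$. Couple the perturbed process to the original one. While their spins agree, their total flip rates differ by at most $(N\tau)^{-1}$. With probability at least $1-1/N$, the spins therefore agree throughout the window and the $a_i$ differ by at most $1/N$.

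The perturbed process has a smooth density $\rho_t(\sigma,a)$ supported in $a\in[0,2]^N$. It solves

$$\partial_t\rho_t=\mathcal L_{ga}^*\rho_t-\tau^{-1}\operatorname{div}_a\big((\sigma-a)\rho_t\big),$$

where $\mathcal L_b$ generates the spin updates. Let $\nu_{t,a}$ be the conditional law of $\sigma$, and put $\mathcal H=\sum_\sigma\int\rho_t\log(\rho_t/\pi_{ga})\,da$. Differentiate, with the usual regularization of the logarithm at zero, and use $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$:

$$\dot{\mathcal H}\le\frac N\tau+\frac g\tau\,\mathbb E[\sigma\cdot(\sigma-a)]-4\,\mathbb E\,\mathcal D_{ga}[\nu_{t,a}].$$

We have $|E_{ga}|\le CN$, and the state space has volume $4^N$, so $\mathcal H\ge-CN$. By convexity of the entropy, the added noise ensures $\mathcal H(t_0)\le CN\log(N\tau)$. With (5),

$$\frac1\tau\int_{t_0}^{t_0+\tau}\mathbb E\,\mathcal D_{ga}[\nu_{t,a}]\,dt\le\frac{CN\log(N\tau)}\tau\le gN^{-\delta/2}.\tag{14}$$

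Call $(t,a)$ *regular* if $\nu_{t,a}(\mathcal S^c)\le N^{-2}$ and if $\nu_{t,a}$, conditioned on $\mathcal S$, satisfies Lemma 4 with $\varepsilon=gN^{-\delta/4}$. For $f=\sqrt{\nu/\pi_b}$ we have $\mathcal D_b(f1_{\mathcal S})\le2\mathcal D_b(f)+2N\nu(\mathcal S^c)$. By (14), part 1 and Markov's inequality, irregular pairs have time-averaged probability $O(N^{-\delta/4})$.

### B. The adaptation potential

Define the adaptation potential and an error term by

$$U_t(y)=\frac{a(t)\cdot m(y)}N,\qquad \epsilon_t(y)=\frac{\sigma(t)\cdot m(y)}N-K(y-Y_t).$$

Both have $C^n$ norm $O(N^\eta)$.

Consider a regular pair. By (10), $\mathbb ED^2\Phi_{ga}\ge-C\varepsilon$. Since $D\overline{\Phi_0}=0$, we also have $|D^2\Phi_0|\le CN^{-1/2+\eta}$. Insert both bounds in (8), divide by $g$ and sum over the $d$ generators. By (9), replacing $\phi$ with $R_Y\phi_N$ costs $O(gN^\eta)$. Conditionally on $a$, we obtain

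$$\mathbb E\,\Delta U_t(Y_t)\ge-C\big(\varepsilon/g+N^{-1/2+\eta}/g+gN^\eta\big)\ge-CN^{-\delta/4}.$$

Next apply (11) with $v=m(y)$, and use (9) and Proposition 1(ii), (iii), (v). For every $y$,

$$\mathbb E|\epsilon_t(y)|\le C\big(\sqrt\varepsilon+gN^\eta+N^{-1/5}\big)\le CN^{-\delta/4}.$$

Including the irregular pairs and returning to the original process costs $O(N^{\eta-\delta/4})$ in both estimates. The interpolation inequality $\|\epsilon\|_{C^2}\le C_n\|\epsilon\|_{L^1}^{1/2}\|\epsilon\|_{C^n}^{1/2}$ then gives, uniformly in $t_0$,

$$\frac1\tau\int_{t_0}^{t_0+\tau}\Big[\big(\mathbb E\,\Delta U_t(Y_t)\big)_-+\mathbb E\|\epsilon_t\|_{C^2}\Big]dt=o(1),\tag{15}$$

where $x_-=\max(-x,0)$.

### C. Uniform coverage

Let $\mu_t$ be the discounted occupation measure, defined by $\tau\dot\mu_t=\delta_{Y_t}-\mu_t$ and $\mu_0=0$. By (3),

$$U_t=K*\mu_t+\frac1\tau\int_0^te^{-(t-t')/\tau}\epsilon_{t'}\,dt'.$$

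Summing (15) over windows with geometric weights shows that $\mathbb E\|U_t-K*\mu_t\|_{C^2}=o(1)$, uniformly in $t$. Consider

$$Q_t=-\iint\Delta K(y-y')\,\mu_t(dy)\mu_t(dy')=\sum_p|2\pi p|^2\hat K(p)|\hat\mu_t(p)|^2 .$$

The same quadratic form appears in the invariant measure of self-repelling diffusions [14]. It satisfies

$$\frac\tau2\dot Q_t+Q_t=-\Delta(K*\mu_t)(Y_t),\qquad Q_0=0 .$$

Solving this equation and using (15) again gives $\sup_t\mathbb EQ_t=o(1)$. By Proposition 2, $\sup_t\mathbb E|\hat\mu_t(p)|=o(1)$ for every $p\ne0$. Finally,

$$\frac1\tau\int_t^{t+\tau}e^{-2\pi ip\cdot Y_{t'}}dt'=\hat\mu_{t+\tau}(p)-\hat\mu_t(p)+\frac1\tau\int_t^{t+\tau}\hat\mu_{t'}(p)\,dt' .$$

This proves (6) for trigonometric polynomials, and by density for all continuous $f$. ∎

## VII. Pinning under weak inputs

We prove part 2, with $y^*$ a minimizer of $V$.

### A. A wall around the deepest well

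We use the following case of Yomdin's quantitative Sard theorem [20]. If $\|V\|_{C^n}\le A$, the values of $V$ on $\{|\nabla V|\le w\}$ can be covered by $C_{n,d}(1+A/w)^{d/n}$ intervals of length $w$.

Take $w=N^{-1/2-3\eta}$. By Proposition 1(ii), $N^\eta$ intervals suffice. Hence there is a level $V_c$ such that

$$\min V+w\le V_c\le\min V+N^{-1/2-\eta},\qquad |\nabla V|\ge w\ \text{ wherever }\ V_c-w\le V\le V_c .\tag{16}$$

Define the well $\mathcal W=\{\sigma\in\mathcal S:V(Y)\le V_c\}$. By Proposition 3, it is enough to show that the network stays in $\mathcal W$.

### B. Equilibrium weights

For every level $V'$,

$$\pi_0\{\sigma\in\mathcal S:V(Y)\ge V'\}\le e^{-NV'+N^{3\eta}},\qquad \pi_0(\mathcal S_0)\ge e^{-N\min V-N^{3\eta}}.\tag{17}$$

To see this, use the reference measure of Lemma 4. Given $\sigma\in\mathcal S$, we have $|\phi-M^0|\le N^{-1/2}$ and $|z|<r\sqrt N$ with probability at least $c$. Parts (iii) and (iv) of Proposition 1 give $|\nabla V|\le CN^{-1/2+\eta}$ and

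$$\Phi_0(\phi)\ge V(Y(\phi))+c\varrho^2-CN^{-1/2+\eta}\varrho\ge V(Y(\phi))-CN^{-1+2\eta}.$$

Integration over $\phi$ proves the first bound.

For the second, restrict $\phi$ to the ball of radius $N^{-1/2}$ around $R_{y^*}\phi_N$. There $\Phi_0\le\min V+CN^{-1+\eta}$. Given $\phi$, we have $|z|^2\le C\alpha N$ with probability at least $1/2$. By Lemma 5, the conditional mean of $M$ is then $(R_{y^*}\phi^*,0)+O(\sqrt\alpha)$. Its total variance is at most $\sum_i|X_i|^2/N^2\le C\alpha$. Thus $\sigma\in\mathcal S_0$ with conditional probability at least $1/2$, and the bound follows.

### C. An entropy bound

We claim that, for a probability $\nu$ on $\mathcal W$,

$$\mathcal D_0[\nu]\le N^{-7\eta}\quad\Longrightarrow\quad\sum_\sigma\nu\log(\nu/\pi_0)\le N(V_c-w/2).\tag{18}$$

By (9) and Proposition 1(iii), (iv),

$$\mathbb E\Phi_0(\phi)\le\mathbb EV(Y)+CN^{-1+2\eta},\qquad \mathbb E|D\Phi_0(\phi)-D\Phi_0(R_Y\phi_N)|^2\le CN^{-2+4\eta}.$$

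Since $|D^2\Phi_0|\le CN^{-1/2+\eta}$, inequality (10) gives $\mathbb E|\nabla V(Y)|^2\le CN^{-1-7\eta}=o(w^2)$. By (16), the event $V(Y)\ge V_c-w$ has probability $o(1)$. Hence $\mathbb EV(Y)\le V_c-w+o(w)$, and (12) proves the claim.

### D. Escape time

Kill the process when it is outside $\mathcal W$, and write its subprobability law as $f_t\pi_0$, with $f_t=0$ off $\mathcal W$. This law obeys a master equation whose rates are the conditional expectations of the true rates. They equal the rates $c_0$ without input, up to factors $1+O(N^{-1/2-\delta})$. With $\|f\|^2=\sum f^2\pi_0$,

$$\begin{aligned}\frac d{dt}\|f_t\|^2&\le-2\mathcal D_0(f_t)+CN^{-1/2-\delta}\sum_{\sigma,\sigma'}\pi_0(\sigma)c_0(\sigma,\sigma')f_t(\sigma)|f_t(\sigma')-f_t(\sigma)|\\&\le-2\mathcal D_0(f_t)+CN^{-\delta}\|f_t\|\,\mathcal D_0(f_t)^{1/2}.\end{aligned}$$

Put $\nu=f_t^2\pi_0/\|f_t\|^2$. The last line is negative whenever $\mathcal D_0[\nu]>N^{-7\eta}$. Since $\sum f_t\pi_0\le1$, Jensen's inequality gives $\sum\nu\log(\nu/\pi_0)\ge\log\|f_t\|^2$.

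By (18), $\|f_t\|^2$ therefore decreases whenever it exceeds $e^{N(V_c-w/2)}$. Initially $\|f_0\|^2\le1/\pi_0(\mathcal S_0)$, which is below this value by (16) and (17). So $\|f_t\|^2\le e^{N(V_c-w/2)}$ at all times.

A flip from $\mathcal W$ into $\mathcal S\setminus\mathcal W$ starts from a state with $V(Y)\ge V_c-1/N$. By Cauchy–Schwarz and (17), the probability flux of such flips is at most

$$CN\exp\big(-Nw/4+N^{3\eta}\big),\qquad Nw=N^{1/2-3\eta}.$$

Its integral up to time $\exp(N^{1/2-\delta})$ is $o(1)$. The initial state lies outside $\mathcal W$ with probability $o(1)$ by (17), and part 1 controls exits from $\mathcal S$. ∎

## VIII. Conclusion

### A. Summary of results

Under (A) and at small extensive load, the depinning exponent is $1/2$. It agrees with the estimate of [5], where a total force of order $\sqrt N$ is shared among $N$ neurons. Slow adaptation reaches this exponent although each neuron uses only its own past. Going around barriers in two dimensions does not change the exponent. The competition between motion and transitions, seen in simulations of small networks, disappears at large $N$ in the range (5).

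### B. Biological relevance

In this model the same synapses can hold a position or explore a map, according to the value of one gain. Crosstalk also has a useful effect: it makes every spatial frequency of the occupation visible to adaptation (Proposition 2).

The results are asymptotic, the admissible load is not quantified, and the time constants in (5) are long. Statement (6) concerns time averages and does not say that the motion is Brownian. The proof of pinning uses the randomness of the centers in the retrieved map, and does not separate its effect from that of crosstalk.

### C. Possible extensions

We have not treated faster adaptation, gains of order one, or the critical window $g\asymp N^{-1/2}$. The step kernel and the fixed total activity of [5] would need a substitute for the Gaussian decomposition.

## Appendix A: Crosstalk estimates and absence of transitions

The $\zeta_i$ are independent and centered, with $|\zeta_i|^2\le C\alpha$ and $\overline{e^{\zeta_i\cdot v}}\le e^{C|v|^2/N}$. Their covariance is $\Lambda/N$, where $\Lambda$ is diagonal with entries $\lambda_p$. Put $\chi(\phi)=\int s'(e(x)\cdot\phi-\theta)\,dx$.

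The trace of $\nabla^2F(\phi^*)$ on the plane of frequency $p$ is $2(1-\lambda_p\chi(\phi^*))$. This Hessian is nonnegative, and its kernel is the tangent space of $\mathcal M$, which projects on that plane into a line. The trace is therefore positive. Hence $\|\chi\Lambda\|\le1-c$ on $\mathcal N$.

The next lemma follows the local convexity argument for the Hopfield model [21].

**Lemma 5.** *Outside a negligible event, for $\phi\in\mathcal N$, $|b|_\infty\le\alpha$ and $|z|^2\le rN$,*

$$\Big\|\sum_i\zeta_i\zeta_i^T\Big\|\le C,\qquad\Big\|\sum_is'(h_i-b_i+\zeta_i\cdot z)\,\zeta_i\zeta_i^T-\chi\Lambda\Big\|\le\omega,\tag{A1}$$

$$\Big|\sum_is(h_i)\zeta_i\Big|+\Big\|\sum_is'(h_i)\zeta_ie_i^T\Big\|\le C\sqrt{\alpha N},\qquad\Big|\sum_i\zeta_i\Big|\ge c\sqrt{\alpha N}.\tag{A2}$$

*Moreover, $|\phi|^2/2-N^{-1}\sum_i\psi(h_i)$ is within $\alpha$ of $F$ in $C^2(\mathcal N)$.*

*Proof.* Hoeffding's inequality on a net of $\mathcal N$ gives the last claim, and also $N^{-1}\sum_i s'(h_i)=\chi+O(\alpha)$.

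Fix a unit vector $v$ and bounded weights $f_i$ independent of the $\zeta$'s. Then $\sum f_i\zeta_i\cdot v$ is sub-Gaussian with bounded parameter. By Bernstein's inequality, $\sum f_i(\zeta_i\cdot v)^2$ deviates from its mean by $t\le1$ with probability at most $2e^{-cNt^2}$. Take a union bound over a net of $9^{kL}$ vectors, a polynomial net of $\mathcal N$, and the $e^{\omega N}$ sets $I$ with $|I|\le C\sqrt rN$. This gives the upper bounds in (A2), the bounds (A1) at $z=0$ and $b=0$, and $\|\sum_{i\in I}\zeta_i\zeta_i^T\|\le\omega$.

At most $C\sqrt rN$ indices have $|\zeta_i\cdot z|>r^{1/4}$, so (A1) follows in general. Finally, $|\sum\zeta_i|^2$ is a sum of $L$ independent nonnegative variables with mean $J(0)$ and bounded variance. Its lower tail is exponentially small. ∎

*Proof of Proposition 1(i).* The bound on the $X_i$ follows from (A1). Write $H_b=\tilde H\circ P$. Lemma 5 gives $\|\nabla^2\tilde H\|\le1-c$ on the range of $P$, and $|\nabla\tilde H(P(z))|\le C\sqrt{\alpha N}+|z|$. The term $\nabla\tilde H\cdot P''$ vanishes unless $|z|\ge r\sqrt N$, so it is at most $\omega$. This proves the Hessian bound. Integration by parts gives $\langle z\cdot(z-\nabla H_b)\rangle=kL$, whence $\langle|z|^2\rangle\le C\alpha N$. By Gaussian concentration, the event $|z|>r\sqrt N/2$ is negligible under $\langle\cdot\rangle$. ∎

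*Proof of part 1 of the Theorem.* An update activates neuron $i$ with probability $s_i(t)=s(X_i\cdot M-\theta+O(\alpha))$. Let $\tilde\sigma$ solve $\dot{\tilde\sigma}_i=s_i-\tilde\sigma_i$ with $\tilde\sigma(0)=\sigma(0)$. Then $e^t(\sigma_i-\tilde\sigma_i)$ is a martingale, and $|\sigma_i-\tilde\sigma_i|\le1$.

For a unit vector $v$, put $v_i=v\cdot X_i$, so that $\sum v_i^2\le CN$. The indices with $|v_i|>\alpha^{-1/2}$ contribute at most $C\sqrt\alpha N$ to $\sum v_i(\sigma_i-\tilde\sigma_i)$. Multiply the remaining sum by $e^{t-T}$. On $[0,T]$ this is a martingale with jumps at most $\alpha^{-1/2}$ and bracket at most $CN$. By Freedman's inequality [22], it exceeds $A\sqrt\alpha N$ with probability at most $e^{-cA\alpha N}$, for $A\ge1$.

Choose $A$ large, and take a union bound over $5^{k(L+1)}$ vectors and the integers $T\le e^{\kappa N}+1$. Outside a negligible event, $|M(\sigma)-M(\tilde\sigma)|\le C\sqrt\alpha$ throughout.

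Write $M(\tilde\sigma)=(\phi,\phi^\perp)$. As long as $\phi\in\mathcal N$ and $|\phi^\perp|\le r$, Lemma 5 gives

$$\dot\phi^\perp=-(1-\chi\Lambda)\phi^\perp+O(\omega|\phi^\perp|+\sqrt\alpha),\qquad\dot\phi=-\nabla F(\phi)+O(|\phi^\perp|+\sqrt\alpha).$$

The first equation keeps $|\phi^\perp|\le C\alpha^{1/3}$. By (A), $(\phi-R_{Y(\phi)}\phi^*)\cdot\nabla F\ge c\operatorname{dist}(\phi,\mathcal M)^2$, so the second keeps $\operatorname{dist}(\phi,\mathcal M)\le C\alpha^{1/3}$. For small $\alpha$ these bounds are well below $r/4$, and $\sigma$ stays in $\mathcal S$. ∎

## Appendix B: Regularity of the free energy

### 1. A fixed-point representation

Let $B$ be a Brownian motion in $\mathbb R^{kL}$ with filtration $\mathcal F_t$. For smooth $H$ that is constant outside a compact set, the Boué–Dupuis formula [23,24] states that

$$\log\int e^Hd\gamma=\max_v\ \mathbb E_B\Big[H\Big(B_1+\int_0^1v_t\,dt\Big)-\frac12\int_0^1|v_t|^2dt\Big],\tag{B1}$$

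the maximum being over adapted controls. For the optimal control, $Z=B_1+\int v_t\,dt$ has law proportional to $e^H\gamma$. The first-order condition is $v_t=\mathbb E_B[\nabla H(Z)|\mathcal F_t]$, so

$$Z=B_1+\mathcal K\nabla H(Z),\qquad\mathcal K=\int_0^1\mathbb E_B[\,\cdot\,|\mathcal F_t]\,dt .\tag{B2}$$

The operator $\mathcal K$ has norm at most one on each $L^q$, $1\le q\le\infty$. If $\|\nabla^2H\|\le1-c$, then (B2) is a contraction, with two consequences.

- A variable that solves (B2) up to an error is within $C$ times that error of $Z$, in every $L^q$. We call this *stability*.
- For $H=H_0(\phi,\cdot)$, the implicit function theorem in $L^\infty$ shows that $Z-B_1$ is smooth in $\phi$. Each derivative is bounded by a power of $N$.

We also use (B2) for the network with one neuron or one map deleted. On the event of Lemma 5 these networks satisfy the Hessian bound, with a smaller $c$. Whenever a network violates that bound, we set its own $Z$ equal to $B_1$. The solution for a reduced network is then independent of the deleted data.

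Write $\Xi\prec A$ if, for each fixed $j\ge1$, the $L^q$ norm of $\Xi$ with $q=j\log N$ is at most $A(\log N)^{O(1)}$. The norm is taken over the maps and $B$, and the bound is uniform in indices and in $\phi\in\mathcal N$. This relation is stable under products, conditional expectations and maxima of polynomially many terms. Negligible events can be discarded, since all variables below have polynomially bounded norms. In particular, $P$ can be replaced by the identity in the differentiated equations.

### 2. Smoothness

Put $u_i=h_i+\zeta_i\cdot P(Z)$, and let $\partial$ be a directional derivative in $\phi$. We claim that

$$\partial^lu_i\prec1\qquad\text{for every }l\ge1 .\tag{B3}$$

The proof is a leave-one-out argument in the manner of [25]. Let $Z^{(i)}$ be the solution without neuron $i$. Put $W=Z-Z^{(i)}$ and $w_j=\zeta_j\cdot W$. Stability in $L^\infty$ gives $|W|\le C|\zeta_i|\le\omega$, so $\sum_jw_j^2\le\omega$. Moreover,

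$$W=\mathcal K\Big[\zeta_is(u_i)+\sum_{j\ne i}\zeta_j\big(s(u_j)-s(u_j-w_j)\big)\Big].$$

Assume inductively that the derivatives of $W$ and of all $u_j$ of orders $1,\dots,l-1$ are $\prec1$. By the chain rule,

$$\partial^l\big(s(u_j)-s(u_j-w_j)\big)=s'(u_j-w_j)\,\partial^lw_j+\big(s'(u_j)-s'(u_j-w_j)\big)\partial^lu_j+T_j ,$$

where $|T_j|\le\Xi\sum_{l'<l}|\partial^{l'}w_j|$ for some $\Xi\prec1$.

After multiplication by $\zeta_j$, the first terms sum to the Hessian of the reduced network applied to $\partial^lW$. They are absorbed by the contraction. The second terms form a vector of norm at most $\omega\max_j|\partial^lu_j|$. With $A=\|\max_j|\partial^lu_j|\|_q$, and using $|\zeta_i|\le\omega$, we get

$$\|\partial^lW\|_q\le\omega A+(\log N)^{O(1)},$$

where $\omega$ does not depend on $l$ or $q$.

Differentiating the equation for $Z^{(i)}$ in the same way gives $|\partial^lZ^{(i)}|\prec\sqrt N$. Since $\zeta_i$ is independent of $Z^{(i)}$, we have $\zeta_i\cdot\partial^lZ^{(i)}\prec1$. Therefore

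$$A\le N^{1/q}\max_i\|\partial^lu_i\|_q\le\omega A+(\log N)^{O(1)}.$$

This closes the induction and proves (B3).

Now $m_i=\mathbb E_Bs(u_i)$ and $\nabla\Phi_0=\phi-N^{-1}\sum e_im_i$. All derivatives of $m_i$ and $\Phi_0$ are thus $\prec1$. By Sobolev embedding, these bounds and (B3) also hold for the suprema over $\mathcal N$. This proves Proposition 1(ii) and the first claim of Proposition 2.

We also need that the block of $Z$ belonging to any one map satisfies

$$|Z^\ell|\prec1.\tag{B4}$$

Take the solution without map $\ell$, with fields $u_i'$, and extend it by a zero block. It solves (B2) up to an error of norm at most $|B_1^\ell|+\mathcal K|N^{-1/2}\sum_ie(x_i^\ell)s(u_i')|$. This is $\prec1$ by Hoeffding's inequality, and stability gives (B4).

### 3. Self-averaging

Take two replicas $z,z'$ at $\phi,\phi'$, with fields $u_i,u_i'$. Let $O$ be one of the observables

$$\sum_is(u_i)s(u_i'),\qquad P(z)\cdot\Lambda P(z'),\qquad\sum_if(x_i^0)s(u_i),$$

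where $f$ is bounded. For $0\le t\le1$, put $A(t)=\log\iint e^{H_0(\phi,z)+H_0(\phi',z')+tO}d\gamma\,d\gamma$.

Adding one neuron changes $A$ by a quantity that is bounded below. The exponential of this quantity has bounded mean, because $|P|^2\le rN$ and $\zeta_i$ is sub-Gaussian. The Efron–Stein inequality gives $\operatorname{Var}A(t)\le CN$. In particular, $\operatorname{Var}\Phi_0\le C/N$.

On the event of Lemma 5, $O$ is $C\sqrt N$-Lipschitz. Gaussian concentration then gives $0\le A(t)-A(0)-t\langle O\rangle\le CNt^2$. The choice $t=N^{-1/4}$ yields

$$\operatorname{Var}\big(\langle O\rangle/N\big)\le CN^{-1/2}.\tag{B5}$$

Interpolating these $L^2$ bounds with the polylogarithmic bounds on derivatives of arbitrarily high order proves Proposition 1(iii).

For (iv), invariance follows by translating all the $x_i^0$. Next,

$$\nabla^2\Phi_0=1-\frac1N\sum_ie_ie_i^T\langle s'(u_i)\rangle-\frac1N\operatorname{Cov}\Big(\sum_ie_is(u_i)\Big).$$

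The last term is $O(\alpha)$, by the Poincaré inequality, Lemma 5 and $\langle|z|^2\rangle\le C\alpha N$. The same bounds show that the first two derivatives of $\overline{\Phi_0}-F$ are $O(\sqrt\alpha)$ on $\mathcal N$.

On the normal disc of radius $r$ at $\phi^*$, the function $\overline{\Phi_0}$ is therefore uniformly convex, with gradient $O(\sqrt\alpha)$ at the center. Its minimizer $\phi_N$ has the required properties.

### 4. Response to an input

Fix $\phi$ and $b$, and let $\phi_y$ be the translate of $\phi$ by $y$ along one axis. Let $v(y)$ and $Z_y$ be the optimal control and endpoint for $(\phi_y,0)$. Write the optimal control for $(\phi,b)$ as $v(0)+\tilde v$, and put $W=\int\tilde v_t\,dt$.

Stability gives $|W|\le C\sqrt N|b|_\infty$ almost surely. This implies the first two claims of Proposition 1(v). Since $\partial\Phi_b/\partial b_i=m_i^b/N$, it also gives

$$\Phi_b=\Phi_0+b\cdot m/N+O(|b|_\infty^2).\tag{B6}$$

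Use $v(y)+\tilde v$ as a trial control in (B1) for $(\phi_y,b)$. The first-order condition for $v(y)$ yields

$$N(\Phi_b-\Phi_0)(\phi_y)\le\frac12\mathbb E_B\!\int|\tilde v_t|^2dt-\mathbb E_B\big[H_b(\phi_y,Z_y+W)-H_0(\phi_y,Z_y)-W\cdot\nabla_zH_0(\phi_y,Z_y)\big],$$

with equality at $y=0$. The second derivatives at $y=0$ therefore obey the same inequality.

Put $t_i=\zeta_i\cdot W-b_i$. These variables do not depend on $y$, and $\sum t_i^2\le CN|b|_\infty^2$. Outside a negligible event, the bracket equals

$$-\sum_ib_is(u_i)+\sum_i\big[\psi(u_i+t_i)-\psi(u_i)-t_is(u_i)\big].$$

The first sum has expectation $-b\cdot m(\phi_y)$. The second $y$-derivative of the other sum is bounded in absolute value by

$$CN|b|_\infty^2\max_i\big(|Du_i|^2+|D^2u_i|\big).$$

The maximum does not involve $b$, and its supremum over $\mathcal N$ is $\prec1$. This proves (8) and completes the proof of Proposition 1. ∎

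## Appendix C: Spatial structure of the landscape

### 1. Positivity of the overlap kernel

We complete the proof of Proposition 2. Let $\langle\cdot\rangle_y'$ be the average at $R_y\phi_N$ without neuron 1, and put $u_N(x)=e(x)\cdot\phi_N$. We have the exact identity

$$m_1(y)=s\big(u_N(x_1^0-y)-\theta+G(y)\big),\qquad G(y)=\log\langle e^{\zeta_1\cdot P(z)}\rangle_y' .$$

Set $w(y)=\langle P(z)\rangle_y'$, $w_{\rm av}=\int w(y)\,dy$ and $\Gamma=\zeta_1\cdot w_{\rm av}$. We show that $\Gamma$ acts as an independent Gaussian threshold. By stability, $w(y)$ is within $O(1)$ of the corresponding mean in the full network.

First, $G(0)-\zeta_1\cdot w(0)$ is a convex function of $\zeta_1$, lying between $0$ and $C|\zeta_1|^2$. It is therefore Lipschitz on the unit ball. The blocks of $\zeta_1$ are independent and of size $O(N^{-1/2})$. The Efron–Stein inequality for convex functions bounds its conditional variance by $C/N$. Up to $o(1)$, it is thus a bounded function of the other neurons.

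Second, (B5) and translation invariance show that $w(y)\cdot\Lambda w(y')/N$ is, up to $o(1)$ in $L^2$, a deterministic function of $y-y'$. Hence $w_{\rm av}\cdot\Lambda(w(0)-w_{\rm av})/N\to0$.

Third, $\langle z\rangle=\langle\nabla_zH_0\rangle$, and $\chi$ is constant on the orbit. Apply (A1) and average over $y$:

$$(1-\chi\Lambda)w_{\rm av}=\Big(\int s(u_N-\theta)\Big)\sum_i\zeta_i+O(\omega\sqrt{\alpha N}).$$

By (A2), $|w_{\rm av}|^2\ge c\alpha N$.

Bound (B4) allows us to apply Lindeberg's theorem to the sums over maps, conditionally on the other neurons. Every subsequence thus has a further subsequence along which $u_N\to u_\infty$ and $(\Gamma,G(0)-\Gamma)$ converges in law to an independent pair $(\Gamma_\infty,G')$, with $\Gamma_\infty$ a nondegenerate Gaussian variable.

Let $f$ be continuous with $|f|\le1$. The variable $\Gamma$ is unchanged when map 0 is translated, so the average of $m_1(y)e^{2\pi ip\cdot(x_1^0-y)}f(\Gamma)$ does not depend on $y$. Integrating over $y$ and using Cauchy–Schwarz,

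$$\hat K(p)^{1/2}\ge\Big|\overline{m_1(0)\,e^{2\pi ip\cdot x_1^0}f(\Gamma)}\Big|\longrightarrow\big|\mathbb E\,S(\Gamma_\infty+G')f(\Gamma_\infty)\big|,$$

where $S(t)=\int s(u_\infty(x)-\theta+t)\,e^{2\pi ip\cdot x}dx$.

Suppose that $\hat K(p)\to0$ along the subsequence. Then $\mathbb ES(t+G')=0$ for all real $t$. Differentiate and take the Fourier transform in $t$. The transform of $s'$ and the characteristic function of $G'$ do not vanish near the origin. Hence the entire function $A\mapsto\int e^{Au_\infty(x)+2\pi ip\cdot x}dx$ vanishes on a segment, and so identically.

But $u_\infty$ is a small perturbation of $u^*$, so it has a unique maximizer $x_\infty$. As $A\to+\infty$, the ratio of this function to $\int e^{Au_\infty}$ tends to $e^{2\pi ip\cdot x_\infty}\ne0$. This contradiction ends the proof. ∎

### 2. Localization of the minimum

We prove Proposition 3 by perturbing the disorder, in the spirit of Aizenman and Wehr [26]. Let $v$ be a smooth vector field and $0\le t\le1$. Move each center $x_i^0$ by $tv(x_i^0)/\sqrt N$, and call the new landscape $V_t$. Each moved center has density $1+O(N^{-1/2})$. The original law of the maps therefore has a density bounded in $L^2$ with respect to the new law.

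At fixed $y$, the displacement acts as an input of size $O(N^{-1/2})$. By (B6),

$$\sqrt N(V_t-V)(y)=-\frac tN\sum_im_i(y)\,\nabla u_N(x_i^0-y)\cdot v(x_i^0)+O(N^{-1/2}).$$

By (B5) and interpolation, this equals $-t\int\mathbf j_N(x-y)\cdot v(x)\,dx+o(1)$ in probability, uniformly in $t$ and $y$. Here $\mathbf j_N(x)$ is $\nabla u_N(x)$ times the average of $m_1(0)$ given $x_1^0=x$. By Proposition 1(i), $\mathbf j_N$ is within $O(\sqrt\alpha)$ of $\nabla\psi(u^*-\theta)$ in $L^1$.

The function $\psi(u^*-\theta)$ has a unique maximizer, and hence no nontrivial period. So a finite set $\mathcal P'$ of nonzero frequencies in its Fourier support generates $\mathbb Z^d$. Let $f(y)$ be $\cos2\pi p\cdot y$ or $\sin2\pi p\cdot y$, with $p\in\mathcal P'$. For small $\alpha$ we have $|\hat{\mathbf j}_N(p)|\ge c$. We can thus choose a bounded sinusoidal $v$ for which

$$\sqrt NV_t=\sqrt NV+tf+o(1).$$

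Let $I_t=\{V_t\le\min V_t+N^{-1/2-\eta}\}$, and let $O_t\le2$ be the oscillation of $f$ on $I_t$. Take $t<t'$, $y\in I_t$ and $y'\in I_{t'}$. Adding the two inequalities that express near-minimality gives $(t'-t)(f(y')-f(y))\le o(1)$.

For a fixed integer $q$, the ranges of $f$ on $I_{1/q},I_{2/q},\dots,I_1$ are therefore ordered up to $o(1)$, and $\sum_{j=1}^qO_{j/q}\le2+o(1)$. For some $j$, $\overline{O_{j/q}}\le2/q+o(1)$. The $L^2$ bound on the density gives $\overline{O_0}\le Cq^{-1/2}+o(1)$.

Since $q$ is arbitrary, $O_0\to0$ in probability. The finitely many functions $f$ separate the points of $\mathbb T$, so the diameter of $I_0$ tends to zero. ∎
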